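# Nested Optimal Subsamples for Poisson Regression in one Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the budget for subsampling is raised, one would like to keep all units that have already been selected. We ask whether locally $D$-optimal subsampling designs permit this in Poisson regression with a log link and one covariate. For a negative slope we prove that the optimal subsamples are nested whenever the covariate density is nonincreasing. One ranking of the units is then optimal for all subsampling proportions. No other log-concave density has this property at all negative slopes. For covariates bounded from below we determine the limiting share of discarded units at small proportions, which can be one half. We also show that the support changes from two intervals to one at most once as the slope decreases. The same holds as the proportion increases if the distribution function is log-concave.

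## 1. Introduction

If covariates are available for a large number of units but responses are expensive, only a proportion $\alpha$ of the responses is observed. The choice of the units is a design problem in which the design measure is bounded by the distribution of the covariate. Such problems go back to Wynn (1977) and Fedorov (1989), and an equivalence theorem is given by Sahm and Schwabe (2001). Reuter and Schwabe (2023) treated polynomial regression in this way. For Poisson regression with a negative slope, Reuter and Schwabe (2024) showed that the locally $D$-optimal subsample consists of a left tail and at most one further interval.

In these works $\alpha$ is fixed. The same is true for the online procedure of Pronzato and Wang (2021) and for the algorithm of Yang et al. (2026). In practice a budget may be raised after some responses have been paid for. It is therefore natural to ask whether the optimal subsample for the larger budget contains the one for the smaller budget. Some selection rules are nested by construction, such as IBOSS in one covariate (Wang et al., 2019) and greedy selection, for which Sagnol (2013) gives approximation guarantees. These rules are not optimal in general. To our knowledge, nestedness of the optimal designs themselves has not been studied.

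In Poisson regression two effects compete. As $\alpha$ grows, the second interval becomes wider, but it also follows the left tail to the right. We show that the widening prevails for every nonincreasing density, and that the uniform distribution is a borderline case. We also prove three properties that Reuter and Schwabe (2024, Example 3.1) reported from computations for the exponential distribution. The second interval covers the second support point of the classical optimal design, there is a single critical proportion beyond which one interval is optimal, and there is a single crossover slope.

Section 2 specifies the model. Section 3 contains the results on nestedness with examples, and Section 4 those on crossover points. Section 5 concludes. All proofs are given in the appendix.

## 2. Model Specification

Let $X$ be the covariate and $Y$ the response of a unit. We assume the following.

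- **(A1)** Given $X$, the response $Y$ is Poisson distributed with mean $\exp(\beta_0+\beta_1X)$.
- **(A2)** $X$ has a density $f$ which is positive on an interval $(x_{\min},x_{\max})$, possibly unbounded, and zero elsewhere. Moreover, $\operatorname{E}(X^2\exp(\beta_1X))<\infty$.

Write $F$ for the distribution function and $q_\alpha$ for the $\alpha$-quantile. Continuity of $f$ always refers to $(x_{\min},x_{\max})$. We call $f$ nonincreasing if $x_{\min}>-\infty$ and $f$ is nonincreasing on $(x_{\min},\infty)$.

A subsampling design of mass $\alpha\in(0,1)$ is a measure $\xi$ of mass $\alpha$ with density at most $f$. The intercept does not affect optimality, so we set $\beta_0=0$. With $\mathbf f(x)=(1,x)^\top$, the information matrix and the sensitivity function are

$$
\mathbf M(\xi)=\int e^{\beta_1x}\,\mathbf f(x)\mathbf f(x)^\top\,\xi(\mathrm dx),\qquad 
\psi(x)=e^{\beta_1x}\,\mathbf f(x)^\top\mathbf M(\xi)^{-1}\mathbf f(x).
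$$

A design is locally $D$-optimal if it maximizes $\det\mathbf M(\xi)$ among the designs of mass $\alpha$. For $\beta_1<0$ we use the following results of Reuter and Schwabe (2024, Theorems 3.1, 3.2 and A.1, Remarks 3.2 and 3.3).

- **(R1)** The optimal design $\xi_\alpha^*$ is unique. A design of mass $\alpha$ is optimal if and only if it is the restriction of $f$ to a level set $\{\psi\ge s\}$ of its own sensitivity function. We denote this set by $\mathcal X_\alpha^*$.
- **(R2)** Either $\xi_\alpha^*$ is *one-sided*, that is, the restriction of $f$ to $(-\infty,q_\alpha]$, or it has *two intervals*. In the latter case $\mathcal X_\alpha^*=(-\infty,a_1]\cup[a_2,a_3]$ with $x_{\min}<a_1<a_2<x_{\max}$ and $\psi(a_1)=\psi(a_2)=\psi(a_3)=s$.
- **(R3)** If $X$ is replaced by $aX+b$, $a\neq0$, and $\beta_1$ by $\beta_1/a$, the optimal design is transformed in the same way as $X$.

By (R3), positive slopes are covered by reflection. If $x_{\min}>-\infty$, we put

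$$x_2^*=x_{\min}+2/|\beta_1|.$$

The locally $D$-optimal design on $[x_{\min},\infty)$ without a density bound has equal weights at $x_{\min}$ and $x_2^*$ (see Rodríguez-Torreblanca and Rodríguez-Díaz, 2007).

## 3. Nested Subsampling Designs

We call the optimal designs *nested* at a given slope if $\operatorname{P}(X\in\mathcal X_\alpha^*\setminus\mathcal X_{\alpha'}^*)=0$ for all $\alpha<\alpha'$. In this case the units can be sorted once by $\inf\{\alpha;\,x\in\mathcal X_\alpha^*\}$, and sampling in this order may be stopped at any proportion without loss of optimality.

**Theorem 3.1.** *Let $\beta_1<0$ and let $f$ be nonincreasing. Then the optimal designs are nested.*

*If, in addition, $f$ is continuous and $x_{\max}=\infty$, there is $\alpha^*\in(0,1]$ such that $\xi_\alpha^*$ has two intervals exactly for $\alpha<\alpha^*$. In this range $a_1$ and $a_3$ are strictly increasing in $\alpha$, $a_2$ is strictly decreasing, and $a_2<x_2^*<a_3$.*

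**Remark 3.1.** The outer points $a_1$ and $a_3$ move to the right for every continuous density, as long as there are two intervals and $a_3<x_{\max}$ (Lemma A.1). The shape of $f$ matters only for the inner point $a_2$.

The next result measures the failure of nestedness for covariates that are bounded from below.

**Theorem 3.2.** *Let $\beta_1<0$, let $f$ be continuous, and let $-\infty<x_{\min}<x_2^*<x_{\max}$. Suppose that*

$$r=\lim_{x\downarrow x_{\min}}f(x_2^*)/f(x)\in[0,\infty]$$

*exists. If $r=\infty$, suppose also that $F$ is log-concave. Then, for every $c>1$,*

$$
\lim_{\alpha\to0}\frac{\operatorname{P}(X\in\mathcal X_\alpha^*\setminus\mathcal X_{c\alpha}^*)}{\alpha}
=\min\Big\{\frac12,\ \frac{(c-1)\max(r-1,0)}{4}\Big\}.
$$

*In particular, the optimal designs are not nested if $r>1$.*

For an unbounded left tail the answer depends on a moment.

**Theorem 3.3.** *Let $\beta_1<0$ and $x_{\min}=-\infty$. Let $f$ be continuous and $F$ log-concave. Then the optimal designs are nested if and only if $\operatorname{E}(\exp(2\beta_1X))=\infty$, that is, if and only if $Y$ has infinite variance. In that case all of them are one-sided.*

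Together these theorems show that the monotonicity in Theorem 3.1 is the right condition.

**Corollary 3.4.** *For continuous $f$ the following statements are equivalent.*

1. *$f$ is nonincreasing.*
2. *For every $x_0\in(x_{\min},x_{\max})$ and every negative slope, the optimal designs for the conditional distribution of $X$ given $X>x_0$ are nested.*

*If $f$ is log-concave, they are also equivalent to*

3. *The optimal designs for $X$ are nested at every negative slope satisfying (A2).*

**Remark 3.2.** For $\beta_1=0$ and continuous $f$, the optimal designs are always nested. Their support consists of two tails (Reuter and Schwabe, 2023). The computation in Lemma A.1, with two boundary points, shows that the tails gain mass at positive rates proportional to $d_2+1-G_{12}$ and $d_1+1-G_{12}$.

**Example 3.1** (exponential distribution). Let $X$ be exponential with rate $\lambda$, so that (A2) means $\beta_1<\lambda$. Theorem 3.1 covers $\beta_1<0$, Remark 3.2 covers $\beta_1=0$, and Theorem 3.3 applied to $-X$ covers $\beta_1>0$. The optimal designs are nested if and only if

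$$\beta_1\le0\quad\text{or}\quad\lambda/2\le\beta_1<\lambda .$$

For $\lambda=1$ and $\beta_1=-1$, equation (A.14) below gives $a_2=2-(e^2-1)\alpha/4+o(\alpha)$. At $\alpha=0.01$ this approximation is $1.98403$. The value computed by Reuter and Schwabe (2024, Table 1) is $1.98399$.

**Example 3.2** (uniform distribution). By Theorem 3.1 and reflection, the optimal designs are nested at every slope. If $\beta_1<0$ and $x_2^*<x_{\max}$, then $r=1$, and the derivative of $a_2$ tends to zero as $\alpha\to0$. This explains the asymmetry in Table 3 of Reuter and Schwabe (2024), where $[a_2,a_3]=[0.49994,\,0.50499]$ for $x_2^*=0.5$ and $\alpha=0.01$. Tilting the density upwards by an arbitrarily small amount makes $r>1$ and destroys nestedness.

**Example 3.3** (gamma and normal distribution). Let $X$ have a gamma distribution with shape parameter $k$, and let $\beta_1<0$. For $k\le1$ the optimal designs are nested. For $k>1$ we have $r=\infty$. Multiplying a small budget by any fixed $c>1$ then discards asymptotically half of the optimal subsample. For a normal covariate, Theorem 3.3 shows that the optimal designs are not nested at any nonzero slope.

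## 4. Crossover Points

We now describe the set of pairs $(\alpha,\beta_1)$ at which the one-sided design is optimal. Recall that $F$ is log-concave whenever $f$ is nonincreasing or log-concave.

**Theorem 4.1.** *Let $\beta_1<0$ and let $F$ be log-concave. Then there is $\alpha^*\in[0,1]$ such that $\xi_\alpha^*$ is one-sided if and only if $\alpha\ge\alpha^*$.*

For the slope, no condition on the shape of the distribution is needed.

**Theorem 4.2.** *If the one-sided design of mass $\alpha$ is optimal at $\beta_1<0$, then it is optimal at every $\beta_1'<\beta_1$ satisfying (A2).*

For log-concave $F$, the two regimes are therefore separated by one monotone curve in the $(\alpha,\beta_1)$-plane. Log-concavity cannot be dropped from Theorem 4.1, even for unimodal densities.

**Example 4.1.** Let $\beta_1=-1$, $f(x)=2\varepsilon e^{2x}$ for $x\le0$, and $f(x)=1-\varepsilon$ for $0<x<1$. We use the notation of (A.1) for the one-sided design. For $\alpha\le\varepsilon$ we have $\sigma=1$. Hence $\psi$ is decreasing, and the design is optimal.

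For $\alpha=1/2$ and $\varepsilon\to0$, the moments converge to those for a uniform covariate on $(0,1)$. In that limit $\zeta=(q_\alpha-\mu)/\sigma\ge1$, as shown in the proof of Theorem 4.1, and so

$$\psi(\mu)/\psi(q_\alpha)=e^{q_\alpha-\mu}/(1+\zeta^2)\le e^{1/2}/2<1 .$$

For small $\varepsilon$, the one-sided design is thus optimal at $\alpha=\varepsilon$ but not at $\alpha=1/2$.

## 5. Concluding Remarks

Whether an optimal subsample can be enlarged without discarding units depends on the shape of the covariate distribution. If the density is monotone and does not increase in the direction in which the Poisson mean decreases, one ranking serves all budgets. Lemma A.1 gives differential equations for the boundary points, from which this ranking can be computed for smooth densities.

All results concern exact local optimality at a given slope. A failure of nestedness need not cause a large loss in efficiency. Corollary 3.4 characterizes nestedness at all slopes together. We have not decided whether, for a log-concave density and one fixed slope, the necessary condition $r\le1$ of Theorem 3.2 is also sufficient.

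## Appendix A. Proofs

By (R3) we take $\beta_1=-1$, except in the proof of Theorem 4.2. For a design $\xi$, let $m_0=\int e^{\beta_1x}\xi(\mathrm dx)$. Let $\mu$ and $\sigma^2$ be the mean and variance of the *tilted distribution* $e^{\beta_1x}\xi(\mathrm dx)/m_0$, and let $Z$ be the corresponding standardized variable. With $z=(x-\mu)/\sigma$,

$$
\psi(x)=\frac{e^{\beta_1x}(1+z^2)}{m_0},\qquad (\log\psi)'(x)=\beta_1+\frac{2z}{\sigma(1+z^2)}. \tag{A.1}
$$

In particular, $\psi$ is decreasing on $(-\infty,\mu]$. By Rolle's theorem, $e^x\psi(x)-se^x$ has at most three zeros, counted with multiplicity. So for a design with two intervals the zeros $a_1,a_2,a_3$ of $\psi-s$ are simple, and $\psi'$ has the signs $-,+,-$ at these points.

### Motion of the boundary points

Consider an optimal design with two intervals. Put

$$\mathbf v(x)=(se^x)^{-1/2}\,\mathbf M^{-1/2}\mathbf f(x),$$

so that $\|\mathbf v\|^2=\psi/s$. The vectors $\mathbf v_i=\mathbf v(a_i)$ have length one. In a suitable orthonormal basis they have the polar angles $\omega_i=\arctan z_i$, where $z_i=(a_i-\mu)/\sigma$. Define

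$$
\varphi_1=\omega_3-\omega_2,\qquad\varphi_2=\pi-(\omega_3-\omega_1),\qquad\varphi_3=\omega_2-\omega_1 .
$$

These are the angles of a triangle. If $f(a_i)>0$, put

$$\delta_i=|\psi'(a_i)|/s,\qquad d_i=\delta_i/(sf(a_i)).$$

**Lemma A.1.** *Let $\xi_\alpha^*$ have two intervals. Then $a_2-a_1<2$. If $f$ is continuous and $a_3<x_{\max}$, then $a_1,a_2,a_3$ are continuously differentiable functions near $\alpha$. The rates*

$$p_1=\frac{\mathrm dF(a_1)}{\mathrm d\alpha},\qquad p_2=-\frac{\mathrm dF(a_2)}{\mathrm d\alpha},\qquad p_3=\frac{\mathrm dF(a_3)}{\mathrm d\alpha}$$

*equal $p_i=C_i/(C_1+C_2+C_3)$, where, for $\{i,j,k\}=\{1,2,3\}$,*

$$
C_i=d_jd_k+d_j\sin^2\varphi_j+d_k\sin^2\varphi_k+2\sin^2\varphi_i\,\sin\varphi_j\sin\varphi_k\cos\varphi_i \tag{A.2}
$$

*and*

$$
C_1+C_2+C_3=\sum_{j<k}d_jd_k+2\sum_id_i\sin^2\varphi_i+4\prod_i\sin^2\varphi_i>0 . \tag{A.3}
$$

*Moreover, $p_1>0$ and $p_3>0$.*

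*Proof.* Since $\psi'(a_2)>0$, (A.1) gives $z_2>0$ and $\sigma(z_2+1/z_2)<2$. The design has no mass between $a_1$ and $a_2$, so

$$1+z_1z_2=\operatorname{E}(Z-z_1)(Z-z_2)>0 .$$

Hence $a_2-a_1=\sigma(z_2-z_1)<\sigma(z_2+1/z_2)<2$. The inequalities $0<z_2<z_3$ and $1+z_1z_2>0$ also show that $\varphi_1$ and $\varphi_3$ are acute.

Regard the three equations $\psi(a_i)=s$ and the mass constraint as a system for $(a_1,a_2,a_3,s)$. Gaining mass at rate $p_j$ at $a_j$ changes $\psi(a_i)$, through $\mathbf M$, at rate $-s^2G_{ij}p_j$, where $G_{ij}=(\mathbf v_i^\top\mathbf v_j)^2$. The motion of $a_i$ itself contributes $-s^2d_ip_i$. With $\mathbf D=\operatorname{diag}(d_i)$ and $\mathbf G=(G_{ij})$, the linearized system is

$$
(\mathbf D+\mathbf G)\,\mathbf p=-s^{-2}\,\frac{\mathrm ds}{\mathrm d\alpha}\,\mathbf 1,\qquad\mathbf 1^\top\mathbf p=1 .
$$

As $\mathbf G$ is the Gram matrix of the matrices $\mathbf v_i\mathbf v_i^\top$, the matrix $\mathbf D+\mathbf G$ is positive definite. The implicit function theorem gives a continuously differentiable local solution. The three zeros remain simple and there are no others, so this solution is optimal by (R1).

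By Cramer's rule, $p_i$ is proportional to

$$
d_jd_k+d_j(1-G_{ik})+d_k(1-G_{ij})+(1-G_{jk})(1+G_{jk}-G_{ij}-G_{ik}).
$$

Here $G_{jk}=\cos^2\varphi_i$. The angles of a triangle satisfy

$$1+\cos^2\varphi_i-\cos^2\varphi_j-\cos^2\varphi_k=2\sin\varphi_j\sin\varphi_k\cos\varphi_i,\qquad \sum_i\sin2\varphi_i=4\prod_i\sin\varphi_i .$$

This proves (A.2) and (A.3). Finally, $C_1,C_3>0$ because $\varphi_1$ and $\varphi_3$ are acute. ∎

To determine the sign of $C_2$ we change coordinates. Shift the covariate so that

$$a_1=0,\qquad a_2=U,\qquad a_3=T=U+V .$$

Put $l_1(x)=1-x/T$ and $l_3(x)=x/T$, and

$$\gamma=\mathbf v_1^\top\mathbf v_3=-\cos\varphi_2,\qquad\Gamma=\gamma e^{T/2}.$$

From $\mathbf f=l_1\mathbf f(0)+l_3\mathbf f(T)$ we obtain $e^{x/2}\mathbf v(x)=l_1(x)\mathbf v_1+e^{T/2}l_3(x)\mathbf v_3$. This has three consequences.

First, $\psi(x)/s=e^{-x}Q(x)$, where

$$Q=l_1^2+2\Gamma l_1l_3+e^Tl_3^2$$

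is the quadratic that interpolates $e^x$ at $0,U,T$. The inequalities $Q'(0)<1$ and $Q'(T)<e^T$ read

$$
e^T(1-T/2)<\Gamma<1+T/2 . \tag{A.4}
$$

Second, $\mathbf v_2=A_1\mathbf v_1+A_3\mathbf v_3$ with $A_1=(V/T)e^{-U/2}$ and $A_3=(U/T)e^{V/2}$. Hence

$$
\sin\varphi_1=A_1\sin\varphi_2,\qquad\sin\varphi_3=A_3\sin\varphi_2 . \tag{A.5}
$$

Third, let $\rho(\mathrm dx)=e^{-x}\xi_\alpha^*(\mathrm dx)/f(0)$ and $N=1/(sf(0)\sin^2\varphi_2)$. Since $\int\mathbf v\mathbf v^\top\mathrm d\xi_\alpha^*=\mathbf I/s$, inverting the Gram matrix of $\mathbf v_1,\mathbf v_3$ gives

$$
\int l_1^2\,\mathrm d\rho=e^T\!\int l_3^2\,\mathrm d\rho=N,\qquad-e^T\!\int l_1l_3\,\mathrm d\rho=\Gamma N . \tag{A.6}
$$

Thus $\nu=l_1^2\rho/N$ is a probability measure. Let $x^-=\max(-x,0)$ and $\Theta=x^-/(T+x^-)$, so that $l_3=-\Theta l_1$ on the left interval. Let $\hat\rho$ be the restriction of $e^Tl_3^2\rho$ to $[U,T]$, and let $\hat N$ be its mass. Then (A.6) becomes

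$$
\Gamma=e^T\operatorname{E}_\nu\Theta-\frac1N\int\frac{T-x}{x}\,\hat\rho(\mathrm dx),\qquad N-\hat N=Ne^T\operatorname{E}_\nu\Theta^2 . \tag{A.7}
$$

The following lemma is the main step.

**Lemma A.2.** *Let $f$ be continuous, and let $\xi^*_\alpha$ have two intervals with $a_3<x_{\max}$. Suppose that $f\ge f(a_1)$ on $(x_{\min},a_1]$ and $f\le f(a_1)$ on $[a_2,a_3]$. Then $p_2>0$.*

*Proof. Step 1: reduction to a scalar inequality.* We have $d_1=\delta_1N\sin^2\varphi_2$ and $d_3\ge\delta_3N\sin^2\varphi_2$. By (A.2) and (A.5),

$$
C_2/\sin^4\varphi_2\ \ge\ \delta_1\delta_3N^2+(\delta_1A_1^2+\delta_3A_3^2)N-2\gamma A_1A_3 .
$$

Write $e^x-Q(x)=x(x-U)(x-T)h(x)$, where $h(x)=\exp[0,U,T,x]$ is a divided difference. Put

$$h_1=h(0),\qquad h_2=h(U),\qquad h_3=h(T),\qquad\bar h=(Vh_1+Uh_3)/T .$$

Then $\delta_1=UTh_1$ and $\delta_3=VTe^{-T}h_3$. The lower bound above equals $UVe^{-U}T^{-2}\Delta$, where

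$$
\Delta=h_1h_3e^{-V}(T^2N)^2+\bar h\,T^2N-2\Gamma . \tag{A.8}
$$

It remains to show that $\Delta>0$.

*Step 2: bounds for the divided differences.* By the Hermite–Genocchi formula (see de Boor, 2005),

$$\exp[x_0,\dots,x_3]=\tfrac16\operatorname{E}\exp\big(\textstyle\sum_i\lambda_ix_i\big),$$

where $(\lambda_0,\dots,\lambda_3)$ is uniform on the simplex. This expression is increasing and convex in every node. By Jensen's inequality it is at least $\frac16\exp(\frac14\sum_ix_i)$. In particular, $\bar h\ge h_2\ge1/6$.

The quadratic $Q-Q'$ agrees with $(e^x-Q)'$ at the three nodes, so

$$
Q-Q'=h_1(x-U)(x-T)+h_2\,x(x-T)+h_3\,x(x-U).
$$

Apply the functional $P\mapsto P(0)+TP'(0)/2$ to both sides. It maps $Q$ to $\Gamma$ and $Q'$ to $(e^T-1)/T$. We obtain

$$
\frac{e^T-1}{T}-\Gamma=\frac{T^2}{2}(\bar h+h_2)\le T^2\bar h . \tag{A.9}
$$

Moreover, $h_1\ge\exp[0,0,0,T]$, $h_3\ge\exp[0,0,T,T]$ and $V\le T$. Therefore $T^5e^{-T}h_1h_3e^{-V}\ge\kappa$, where

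$$
\begin{aligned}
\kappa&=T^5e^{-2T}\exp[0,0,0,T]\,\exp[0,0,T,T]\\
&=\Big(1-e^{-T}\big(1+T+\tfrac{T^2}{2}\big)\Big)\Big(1-\tfrac2T+\big(1+\tfrac2T\big)e^{-T}\Big)\ \ge\ \frac{T^5e^{-5T/4}}{36}.
\end{aligned}\tag{A.10}
$$

*Step 3: the left interval.* Let $R(u)=\int_0^u(1+v/T)^2e^v\,\mathrm dv$. Since $f\ge f(0)$ on the left interval, we have $R(x^-)\le N\nu([x,0])$ there. On $[U,T]$ we have $R(x^-)=0$. As $\nu$ has no atoms, it follows that $\operatorname{E}_\nu R(x^-)\le N/2$. Define $y>0$ by

$$R(y)=N/2,$$

and put $t=T+y$, $\theta=y/t$ and $w=T\theta+\theta^2$.

As a function of $\vartheta=u/(T+u)$, $R$ has the increasing derivative $T(1-\vartheta)^{-4}e^{u}$. Jensen's inequality gives $\operatorname{E}_\nu\Theta\le\theta$. By (A.4) and (A.7), $1-T/2<\Gamma e^{-T}\le\theta=1-T/t$. Hence

$$t>2 .$$

For $T\ge1$, $R$ is also convex as a function of $T\vartheta+\vartheta^2$, because $(1-\vartheta)^{-4}/(T+2\vartheta)$ is increasing. Therefore

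$$
\operatorname{E}_\nu(T\Theta+\Theta^2)\le w\qquad\text{for }T\ge1. \tag{A.11}
$$

*Step 4: the case $T\le1$.* Here

$$T^2N=2e^{-T}\int_T^tu^2e^u\,\mathrm du>2e^{-1}\int_1^2u^2e^u\,\mathrm du=4e-2>8.8 .$$

By Step 2, $h_1h_3e^{-V}\ge e^{-1/4}/36$ and $\bar h\ge1/6$. By (A.4), $2\Gamma<3$. Thus $\Delta>1.67+1.46-3>0$.

*Step 5: the second interval.* From now on let $T\ge1$. Since $f\le f(0)$ on $[U,T]$, the density of $\hat\rho$ is at most $e^{T-x}$. So on $[U,T]$,

$$\frac{T(T-x)}{x}\ge T-x\ge\log\big(1+\hat\rho([x,T])\big).$$

Let $g(u)=u^2/(u+2)$. Its derivative $g'(u)=1-4/(u+2)^2$ satisfies $g'\le1$ and $g'(u)\le2u/(u+2)\le\log(1+u)$. Hence

$$
T\int\frac{T-x}{x}\,\hat\rho(\mathrm dx)\ \ge\ \int_0^{\hat N}\log(1+u)\,\mathrm du\ \ge\ g(\hat N)\ \ge\ g(N)-(N-\hat N).
$$

With (A.7) and (A.11) this yields

$$
T\Gamma e^{-T}\le w-e^{-T}\frac{N}{N+2}. \tag{A.12}
$$

By (A.8) to (A.10) and (A.12),

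$$
Te^{-T}\Delta\ \ge\ \kappa N^2+N(1-e^{-T})-(N+2)T\Gamma e^{-T}\ \ge\ \kappa N^2+N(1-w)-2w .
$$

We have $t^2w=Tyt+y^2$ and $t^2(1-w)=T^2-Ty(t-2)$. Consequently,

$$
t^2\,Te^{-T}\Delta\ \ge\ N\big[\kappa Nt^2-Ty(t-2)\big]+2\big[T^2N/2-Tyt-y^2\big]. \tag{A.13}
$$

*Step 6: the two brackets in (A.13).* Recall that $T^2N/2=\int_0^y(T+u)^2e^u\,\mathrm du$. Using $e^u\ge1+u$, we find

$$T^2N/2\ge T^2y+\big(T+\tfrac{T^2}{2}\big)y^2+\tfrac{1+2T}{3}\,y^3 .$$

Since $T\ge1$ and $y>2-T$, the second bracket is at least

$$y^2(T^2/2-1+y)>y^2(T^2/2-T+1)>0 .$$

The integrand $(T+u)^2e^u$ is convex, so $T^2N/2\ge y(T+y/2)^2e^{y/2}\ge yTt\,e^{y/2}$. The first bracket is therefore nonnegative if

$$
2\kappa\,T^{-2}e^{-T/2}\,\phi(t)\ge1,\qquad\text{where }\ \phi(t)=\frac{t^3e^{t/2}}{t-2}.
$$

On $(2,\infty)$, the function $\phi$ decreases up to $\sqrt{13}-1\approx2.606$ and increases afterwards. Its minimum exceeds $107$. We distinguish two cases.

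- Let $1\le T\le2.7$. The log-concave function $T^3e^{-7T/4}$ exceeds $0.17$ at both endpoints of this range, and hence throughout. By (A.10), the left-hand side is at least $0.17\cdot107/18>1$.
- Let $T\ge2.7$. Then $\phi(t)\ge\phi(T)$, so the left-hand side is at least $2\kappa T/(T-2)$. In the second line of (A.10), the first factor is increasing in $T$ and exceeds $1/2$ at $T=2.7$. The second factor exceeds $1-2/T$. Hence $2\kappa T/(T-2)\ge1$.

This proves $\Delta>0$. ∎

We also need the behavior for small proportions. Here we return to coordinates with $x_{\min}=0$ and $x_2^*=2$. Let

$$\psi_0(x)=2e^{-x}\big((1-x/2)^2+e^2x^2/4\big)$$

be the sensitivity function of the design $\xi_0$ with weights $1/2$ at $0$ and $2$.

**Lemma A.3.** *Let $x_{\min}=0$ and $x_{\max}>2$. For small $\alpha$, the design $\xi_\alpha^*$ has two intervals, each of mass $(1/2+o(1))\alpha$. As $\alpha\to0$, we have $a_1\to0$, $a_2,a_3\to2$ and $\alpha s\to2$. Moreover, $\alpha\psi\to\psi_0$ uniformly on $[0,\infty)$, together with all derivatives.*

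*Proof.* The function $e^x(\psi_0-2)$ has a zero at $0$ and a double zero at $2$, and hence no others. So $\psi_0\le2$ on $[0,\infty)$ with equality only at $0$ and $2$. Also, $\psi_0\to0$ at infinity.

For small $\alpha$, mass $\alpha/2$ can be placed arbitrarily close to each of the two points. Hence $\liminf\det\mathbf M(\xi_\alpha^*/\alpha)\ge\det\mathbf M(\xi_0)$. By the inequality of arithmetic and geometric means,

$$
\int\psi_0\,\mathrm d(\xi_\alpha^*/\alpha)\ge2\big(\det\mathbf M(\xi_\alpha^*/\alpha)/\det\mathbf M(\xi_0)\big)^{1/2}\ge2-o(1).
$$

Thus $\xi_\alpha^*/\alpha$ concentrates at $0$ and $2$, and the bound on the determinant forces equal limiting weights. It follows that $\mathbf M(\xi_\alpha^*)/\alpha\to\mathbf M(\xi_0)$, which gives the convergence of $\alpha\psi$. Since $\operatorname{P}(\psi(X)\ge s)=\alpha$ is positive and tends to zero, $\alpha s\to2$. So $\mathcal X_\alpha^*\cap[0,\infty)$ shrinks to $\{0,2\}$, and (R2) gives the remaining claims. ∎

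### Proofs of the theorems

We begin with the results of Section 4, because Theorem 4.1 is needed for those of Section 3.

*Proof of Theorem 4.1.* Put

$$
B(x,q)=e^{-x}\int_{-\infty}^q(u-x)^2e^{-u}f(u)\,\mathrm du,\qquad J(q)=B(q,q).
$$

The sensitivity function of the one-sided design with endpoint $q$ is proportional to $B(\cdot,q)$. The function $B$ is nondecreasing in $q$, and $J'(q)=\partial_xB(q,q)$. By Fubini's theorem,

$$
J(q)=e^{-2q}\int_0^\infty(u^2+2u)e^uF(q-u)\,\mathrm du .
$$

Convolutions of log-concave functions are log-concave (Prékopa, 1973), so $J$ is log-concave.

Let $I_k(q)=\int_{-\infty}^q(q-u)^ke^{-u}f(u)\,\mathrm du$. Then $I_2=e^qJ$ is log-concave, with $I_2'=2I_1$ and $I_2''=2I_0$. Hence $2I_1^2\ge I_0I_2$, which means $\zeta=(q-\mu)/\sigma\ge1$. We claim that the one-sided design is optimal if and only if

$$
B(x,q)\ge J(q)\quad\text{for all }x\le q. \tag{$P_q$}
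$$

Necessity follows from (R1). Conversely, $(P_q)$ implies $\psi'(q)\le0$. Since $\zeta\ge1$ and $2z/(1+z^2)$ decreases for $z\ge1$, (A.1) shows that $\psi$ decreases on $[q,\infty)$. So (R1) gives optimality.

Now let $(P_q)$ hold and let $q'>q$. Then $J'(q)\le0$, so the log-concave function $J$ is nonincreasing on $[q,\infty)$. For $x\le q'$ and $\tilde q=\max(x,q)$,

$$B(x,q')\ge B(x,\tilde q)\ge J(\tilde q)\ge J(q').$$

Thus $(P_{q'})$ holds. Since $(P_q)$ is a closed condition in $q$, the theorem follows. ∎

*Proof of Theorem 4.2.* Fix the one-sided design with endpoint $q=q_\alpha$. Write $\psi_b$ for its sensitivity function at the slope $-b$, where $b$ ranges over $[b_0,b_1]=[-\beta_1,-\beta_1']$. Put

$$L(x,b)=\log\psi_b(x)-\log\psi_b(q).$$

By (R1), optimality means that $L\ge0$ for $x<q$ and $L\le0$ for $q<x<x_{\max}$. The function $L$ is continuous on $[b_0,b_1]$. For $b<b_1$ the tilted distribution has a finite skewness $\chi=\operatorname{E}Z^3$. Let $\zeta=(q-\mu)/\sigma>0$. Differentiating $e^{-bx}\int_{-\infty}^q(u-x)^2e^{-bu}f(u)\,\mathrm du$ with respect to $b$ gives

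$$
\partial_bL=\sigma\big(H(\zeta)-H(z)\big),\qquad H(z)=z+\frac{\chi-2z}{1+z^2}.
$$

This can be written as

$$
\partial_bL=\sigma(\zeta-z)\Lambda,\qquad\Lambda=1+\frac{2(z\zeta-1)-\chi(z+\zeta)}{(1+z^2)(1+\zeta^2)}.
$$

Since $Z\le\zeta$, we have $0\le\operatorname{E}(\zeta-Z)(Z+1/\zeta)^2=\zeta-1/\zeta-\chi$. For $z\ge0$ it follows that

$$\Lambda\ge\frac{z(z+1/\zeta)}{1+z^2}\ge0 .$$

For $x>q$, therefore, $L(x,b)$ is nonincreasing in $b$.

For $x<q$, put $x(b)=\max(x,\mu(b))<q$. Then $x(b)$ is nonincreasing, because $\mu'(b)=-\sigma^2$. At the point $x(b)$ we have $\partial_bL\ge0$. Whenever $x(b)$ moves, it equals $\mu(b)$, where $\partial_xL=-b<0$. Hence $L(x(b),b)$ is nondecreasing in $b$. As $\psi_b$ decreases to the left of $\mu(b)$,

$$L(x,b_1)\ge L(x(b_1),b_1)\ge L(x(b_0),b_0)\ge0 .$$

Both optimality conditions thus hold at $b_1$. ∎

*Proof of Theorem 3.1.* Let $x_{\min}=0$. First let $f$ be continuous with $x_{\max}=\infty$. The function $F$ is concave on $[0,\infty)$ and hence log-concave. Theorem 4.1 and Lemma A.3 provide $\alpha^*>0$. On $(0,\alpha^*)$, Lemmas A.1 and A.2 give $p_1,p_2,p_3>0$. This proves the strict monotonicity of the boundary points, and Lemma A.3 yields $a_2<2<a_3$.

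If $\alpha^*<1$, restrict $f$ to the increasing union $\bigcup_{\alpha<\alpha^*}\mathcal X_\alpha^*$. The resulting design has mass $\alpha^*$. For every $\alpha<\alpha^*$, its determinant is at least

$$\det\mathbf M(\xi_\alpha^*)\ge(\alpha/\alpha^*)^2\det\mathbf M(\xi_{\alpha^*}^*).$$

By uniqueness it equals $\xi_{\alpha^*}^*$. The one-sided designs for $\alpha\ge\alpha^*$ are nested, so the whole family is nested.

For a general nonincreasing $f$, choose continuous, positive, nonincreasing densities $f_n$ on $(0,\infty)$ with $f_n\to f$ in $L^1$. Fix $\alpha<\alpha'$. Along a subsequence, the indicator functions of the two optimal supports for $f_n$ converge weak-$*$ in $L^\infty(0,\infty)$ to functions $\pi\le\pi'$. The entries of $e^{-x}\mathbf f(x)\mathbf f(x)^\top$ are bounded on $(0,\infty)$. So the masses and information matrices converge to those of $\pi f$ and $\pi'f$.

Every design bounded by $f$ is an $L^1$-limit of designs of the same mass bounded by $f_n$. Hence $\pi f$ and $\pi'f$ are optimal, and uniqueness completes the proof. ∎

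*Proof of Theorem 3.2.* Let $x_{\min}=0$. We use Lemma A.3 throughout, and all asymptotic statements refer to $\alpha\to0$. We have $T\to2$ and $V=a_3-a_2\sim\alpha/(2f(2))$.

Put $m=\operatorname{E}(a_1-X\mid X\le a_1)$. Then $m/V\to r/2$, as the three possible cases show.

- If $0<f(0+)<\infty$, then $m\sim a_1/2\sim\alpha/(4f(0+))$.
- If $f(0+)=\infty$, then $m\le a_1=o(\alpha)$.
- If $f(0+)=0$, then $m\ge F(a_1)/(2\sup_{(0,a_1)}f)$, so $m/\alpha\to\infty$.

In (A.7) we have $\operatorname{E}_\nu\Theta\sim m/2$ and $\hat N\sim N$. The density of $\hat\rho$ is asymptotically constant on the second interval. Thus

$$\Gamma=e^2m/2-V/4+o(m+V),\qquad\gamma=(e^{-1}+o(1))\,\Gamma\to0 .$$

By (A.5), $\sin\varphi_2\to1$, $\sin\varphi_3\to1$ and $\sin\varphi_1\sim V/(2e)$.

From $\psi_0''(2)=-(1-e^{-2})$ we get $\delta_2\sim\delta_3\sim(1-e^{-2})V/4$. Since $1/(sf(a_i))\sim V$ for $i=2,3$,

$$d_2\sim d_3\sim(1-e^{-2})V^2/4 .$$

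Further, $d_1\sim2F(a_1)/f(a_1)\to0$. This is clear for $r<\infty$. For $r=\infty$, the function $f/F=(\log F)'$ is nonincreasing. It is unbounded near $0$ because $\log F\to-\infty$, so it tends to infinity.

Inserting these relations into (A.2) and (A.3) gives

$$C_2=V^2/4-Vm/2+o(V^2+Vm),\qquad C_1+C_2+C_3\sim V^2 .$$

Consequently,

$$
\frac{\mathrm dF(a_2)}{\mathrm d\alpha}=-p_2\ \longrightarrow\ \frac{r-1}{4}. \tag{A.14}
$$

The points $a_1$ and $a_3$ increase with $\alpha$. So for small $\alpha$, the set $\mathcal X_\alpha^*\setminus\mathcal X_{c\alpha}^*$ is the part of $[a_2(\alpha),a_3(\alpha)]$ to the left of $a_2(c\alpha)$. Its probability is the smaller of the mass $(1/2+o(1))\alpha$ of that interval and the positive part of $F(a_2(c\alpha))-F(a_2(\alpha))$. Integrating (A.14) proves the claim. ∎

*Proof of Theorem 3.3.* We use the notation from the proof of Theorem 4.1.

Let $\operatorname{E}e^{-2X}=\infty$. Then the log-concave function $e^{-2x}F(x)$ is nonincreasing. Otherwise $F(x)=O(e^{(2+\varepsilon)x})$ as $x\to-\infty$ for some $\varepsilon>0$, and the expectation would be finite. Hence

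$$J(q)=\int_0^\infty(u^2+2u)e^{-u}\,e^{-2(q-u)}F(q-u)\,\mathrm du$$

is nonincreasing. For all $x\le q$ we obtain $B(x,q)\ge J(x)\ge J(q)$. So $(P_q)$ holds for every $q$, and the optimal designs are one-sided and nested.

Now let $\operatorname{E}e^{-2X}<\infty$. Then, as $q\to-\infty$,

$$J(q)=\int_{-\infty}^q(q-u)^2e^{-(q-u)}e^{-2u}f(u)\,\mathrm du\le\operatorname{E}(e^{-2X};\,X\le q)\to0 .$$

So $J'(q)>0$ for some $q<x_{\max}$. There $(P_q)$ fails, and hence $\alpha^*>0$. For $\alpha<\alpha^*$, Lemma A.1 gives

$$a_2<a_1+2\le q_\alpha+2\to-\infty\qquad(\alpha\to0).$$

As the second interval has mass at most $\alpha$, we have $a_3<x_{\max}$ for small $\alpha$. The boundary points are then differentiable, and nestedness would force $p_2\ge0$. This would make $a_2$ nonincreasing in $\alpha$, which contradicts $a_2\to-\infty$ as $\alpha\to0$. ∎

*Proof of Corollary 3.4.* By Theorem 3.1, statement 1 implies statements 2 and 3.

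If statement 1 fails, there are $x_0<x_1$ in $(x_{\min},x_{\max})$ with $f(x_0)<f(x_1)$. Truncate at $x_0$ and take $\beta_1=-2/(x_1-x_0)$. Then $1<r<\infty$, and statement 2 fails by Theorem 3.2.

Finally, let $f$ be log-concave and not nonincreasing. If $x_{\min}=-\infty$, then $\operatorname{E}e^{2\beta_1X}<\infty$ for negative $\beta_1$ close to zero, and Theorem 3.3 applies. Otherwise $f(x_{\min}+)<f(x_1)$ for some interior point $x_1$, and Theorem 3.2 applies with $x_2^*=x_1$. In both cases statement 3 fails. ∎
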